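\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Linearly Convergent HJ-Prox Splitting for Nonsmooth\\
Convex Optimization via Covariance Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operator splitting minimizes a sum of convex functions by treating its terms
separately. Di, Chi, and Wu Fung proved that standard splitting methods still
converge when each proximal step is replaced by HJ-Prox, a Gibbs average that
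uses only function values. Their theorems give no rate, and their finite-sample
guarantees call for superpolynomially many samples. In this work, we add a
correction built from the covariance of the same Gibbs distribution and obtain
linear convergence on the same problem classes. Accuracy $\varepsilon$ takes
$O(\sqrt d\log(1/\varepsilon))$ iterations, where $d$ is the total dimension of
the terms, with no smoothness, strong convexity, or error bound. The rate
tolerates Monte Carlo errors of constant relative size, so polynomially many
function evaluations suffice. The iterates converge to a solution when the
relative errors in the means are square summable. Deterministic methods that
query exact proximal operators cannot match this iteration count.
\end{abstract}

\noindent\textbf{Keywords:} Operator Splitting, HJ-Prox, Linear Convergence,
Zeroth-Order, Monte Carlo, Log-Concavity

\section{Introduction}
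Nonsmooth composite problems are commonly solved by splitting, provided the
proximal operator of each term can be computed. HJ-Prox \cite{OHF} replaces this
operator with an average that depends only on function values. Di, Chi, and Wu
Fung \cite[Thms.~3--6]{DCF25} inserted it into proximal gradient descent (PGD),
Douglas--Rachford splitting (DRS), Davis--Yin splitting (DYS), and the
primal--dual hybrid gradient method (PDHG). Their main result is convergence of
the iterates when the integrals are exact and the temperatures satisfy
$\sum_k\sqrt{\delta_k}<\infty$. They name sampling error and slow convergence as
its two limitations.

We address both. Slow convergence cannot be cured by the temperature schedule
alone. Indeed, HJ-Prox of $g=0$ is the identity, so HJ-Prox PGD contains gradient
descent, whose error on $x^4$ near the origin is of order $k^{-2}$. We therefore
change the way the HJ-Prox outputs are combined. The new iteration makes one
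HJ-Prox call per term, records the covariance along with the mean, and solves one
linear system. It converges linearly, with a contraction factor that depends only
on the dimension.

\section{Background}
The four methods above address the problems
\begin{equation}\label{eq:problems}
\min_x f(x)+g(x),\qquad \min_x f(x)+g(x)+h(x),\qquad \min_x f(x)+g(Ax),
\end{equation}
with $x\in\Real^n$, $A\in\Real^{m\times n}$, and proper, lower semicontinuous
(LSC), convex terms.

Iteration counts of order $\sqrt d\log(1/\varepsilon)$ are familiar from
interior-point methods \cite{NN}, and our analysis follows their short-step
pattern. They have been obtained for decomposition \cite{NS} and for smoothing
Newton methods \cite{Dai} when a self-concordant barrier is supplied; see
\cite{Dong} for a decomposition method that combines barriers with cutting planes.
Closest in technique is the entropic barrier of a convex body \cite{BE,Chewi},
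whose derivatives are determined by Gibbs moments. It is tied to simulated
annealing \cite{KaV,AH} and can be implemented by sampling \cite{BdK}. We also
borrow the relative error principle of \cite{SS}, and the idea of alternating path
following with moves of a proximal center from \cite{MSS}.

What we add is that the HJ-Prox operators of the separate terms already supply the
information needed. We use no barrier, no bounded domain, and no prior bound on a
solution. We also retain convergence of the iterates, which can fail for central
paths \cite{BP}.

\subsection{Hamilton--Jacobi-based Proximal (HJ-Prox)}
Let $\Phi$ be proper, LSC, and convex on $\Real^d$, and let $\dom\Phi$ have
nonempty interior. For $t,\delta>0$ and $z\in\Real^d$, let $Y$ have density
proportional to
\begin{equation}\label{eq:gibbs}
\exp\Bigl(-\frac{\Phi(y)}{\delta}-\frac{\|y-z\|^2}{2t\delta}\Bigr),
\qquad\text{and put}\qquad
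\prox^\delta_{t\Phi}(z)=\E Y,\quad C^\delta_{t\Phi}(z)=\Cov Y .
\end{equation}
The Jacobian of $\prox^\delta_{t\Phi}$ is $C^\delta_{t\Phi}/(t\delta)$. If $\Phi$
is a sum of functions of disjoint blocks of variables, both moments are computed
block by block.

HJ-Prox lies within $\sqrt{dt\delta}$ of the proximal operator \cite{DL}; sharp
bias bounds appear in \cite{CPV}. It is studied as an inexact proximal operator in
\cite{LaV}, and within the proximal point method at fixed temperature in
\cite{Naldi}. The strongest splitting results we know are those of \cite{DCF26},
which prove almost sure convergence with finitely many samples. For $L$-Lipschitz
terms they require $N_k\ge 8\exp(2L^2t_k/\delta_k)/\alpha_k$ samples at step $k$,
with $\sum_k\alpha_k<\infty$, and they state no rate.

\section{Covariance-Corrected HJ-Prox Splitting}
We state the tools first, then the method and its guarantees. Proofs are in the
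Appendix. For $C\succ0$ we write $\|v\|_C=\ip{v}{Cv}^{1/2}$. The following facts
are known.

\begin{theorem}[Log-Concave Inequalities]\label{thm:lc}
Let $Y$ have density proportional to $e^{-V}$, where
$V:\Real^d\to(-\infty,\infty]$ is convex.
\begin{enumerate}
\item[(i)] $\Var V(Y)\le d$ \cite{FMW}.
\item[(ii)] If $V-\|\cdot\|^2/(2s^2)$ is convex, then
$\Var\varphi(Y)\le s^2\,\E\|\nabla\varphi(Y)\|^2$ for every polynomial $\varphi$.
In particular, $\Cov Y\preceq s^2I$ \cite{BL}.
\item[(iii)] Every $X=\ip{v}{Y-\E Y}$ satisfies $\E X^4\le9(\E X^2)^2$.
\end{enumerate}
\end{theorem}
Part (iii) is the inequality $\E Z^4\le6(\E Z^2)^2$ for nonnegative log-concave
$Z$ \cite{KPB}, applied to $Z=|X-X'|$ with $X'$ an independent copy of $X$.

In place of a bound on the distance from HJ-Prox to the proximal operator, we use
an approximate subgradient inequality that holds on a whole ellipsoid.

\begin{theorem}[Subgradient Bound on HJ-Prox]\label{thm:sub}
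Let $p=\prox^\delta_{t\Phi}(z)$ and $C=C^\delta_{t\Phi}(z)$. If
$\|w-p\|_{C^{-1}}<1/6$, then $w\in\dom\Phi$ and
\[
\Phi(y)\ \ge\ \Phi(w)+\frac1t\ip{z-p}{y-w}-2d\delta
\qquad\text{for all }y\in\Real^d .
\]
\end{theorem}

\paragraph{The problem.}
One formulation covers all of \eqref{eq:problems}. Let
$\Phi(w)=\sum_i\phi_i(w^i)$ be a block-separable, proper, LSC, convex function on
$\Real^d$. Let $E\subseteq\Real^d$ be a linear subspace, and let
$B:\Real^d\to\Real^d$ be affine and monotone. Define the gap and the solution set
by
\begin{align*}
\Gamma(w,y)&=\Phi(w)-\Phi(y)+\ip{Bw}{w-y},\\
S&=\{w\in E:\ \Gamma(w,y)\le0\text{ for all }y\in E\cap\dom\Phi\}.
\end{align*}
The set $S$ is closed. By monotonicity, $\Gamma(w,w^\star)\ge0$ for $w\in E$ and
$w^\star\in S$. If $B=\nabla h$ for a convex quadratic $h$, possibly zero, then
$S$ is the set of minimizers of $\Phi+h$ on $E$, and $\Gamma(w,w^\star)$ is at
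least the objective error at $w$.

We start from a point $w_0\in E$ in the interior of $\dom\Phi$. For finite-valued
terms, any point of $E$ will do. Choose $\rho,M>0$ such that
\begin{equation}\label{eq:start}
\Phi(y)-\Phi(w_0)+\ip{Bw_0}{y-w_0}\le M\qquad\text{whenever }\|y-w_0\|\le\rho .
\end{equation}

\paragraph{The method.}
The method keeps an iterate $w_k$, a multiplier $u_k$, a center $a_k$, a step size
$t_k$, and a temperature $\delta_k$. Write $s_k=\sqrt{t_k\delta_k}$, and set
\[
\eta=\frac1{300\sqrt d},\quad q=1+\eta,\quad a_0=w_0,\quad u_0=-Bw_0,\quad
\delta_0=M,\quad t_0=\frac{\rho^2}{10^4dM}.
\]
Iteration $k=0,1,\dots$ has three steps.
\begin{enumerate}
\item \emph{HJ-Prox step.} Let $p_k=\prox^{\delta_k}_{t_k\Phi}(a_k+t_ku_k)$ and
$C_k=C^{\delta_k}_{t_k\Phi}(a_k+t_ku_k)$. Compute, term by term, estimates with
\begin{equation}\label{eq:acc}
\|\hat p_k-p_k\|_{C_k^{-1}}\le\zeta_k\le\tfrac1{200},\qquad
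0.9\,C_k\preceq\hat C_k\preceq1.1\,C_k .
\end{equation}
\item \emph{Coupling step.} With $J_k=\hat C_k/s_k^2$, solve the linear system
\begin{equation}\label{eq:couple}
w_{k+1}=\hat p_k+t_kJ_k(u_{k+1}-u_k),\qquad w_{k+1}\in E,\qquad
u_{k+1}+Bw_{k+1}\in E^\perp .
\end{equation}
\item \emph{Parameter step.} With $\hat r_k=\|\hat p_k-a_k\|$, set
\[
(a_{k+1},t_{k+1},\delta_{k+1})=
\begin{cases}
(a_k,\ qt_k,\ \delta_k/q^2)&\text{if }\hat r_k\le3\sqrt d\,s_k\quad\text{(cooling)},\\[2pt]
\bigl(a_k+\frac{s_k}{100\hat r_k}(\hat p_k-a_k),\ t_k,\ q\delta_k\bigr)
&\text{otherwise}\quad\text{(heating)}.
\end{cases}
\]
\end{enumerate}
Eliminating $u_{k+1}$ from \eqref{eq:couple} leaves a system on $E$ whose symmetric
part is positive definite, so the step is well defined. Exact integration, as
assumed in \cite{DCF25}, corresponds to $\zeta_k=0$.

To see the link with classical splitting, fix $t$ and take $a_k=w_k$. If
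$E=\Real^d$ and $J_k$ is replaced by $0$, then \eqref{eq:couple} becomes
$w_{k+1}=\prox^{\delta_k}_{t\Phi}(w_k-tBw_k)$, which is HJ-Prox PGD. If instead
$J_k$ is replaced by $I$, then $z_k=w_k-tu_k$ obeys
$z_{k+1}=z_k+\prox^{\delta_k}_{t\Phi}(2w_k-z_k)-w_k$, which is DRS. Our method uses
the Jacobian of HJ-Prox in place of these two constants.

\begin{theorem}[Linear Convergence of HJ-Prox Splitting]\label{thm:main}
Assume \eqref{eq:start}, and assume \eqref{eq:acc} for all $k$. Let $w^\star\in S$
and $K=3\cdot10^6\,dM\,(1+\|w_0-w^\star\|/\rho)^3$.
\begin{enumerate}
\item[(a)] For every $k\ge0$, we have $w_k\in E\cap\dom\Phi$ and
\[
0\le\Gamma(w_k,w^\star)\le K\exp\Bigl(-\frac{k}{700\sqrt d}\Bigr).
\]
\item[(b)] If $\sum_k\zeta_k^2<\infty$, then $w_k$ converges to a point
$\bar w\in S$.
\item[(c)] Suppose, in addition, that $\dist(w,S)\le c\,\Gamma(w,\bar w)^\gamma$ for
all $w\in E$ near $\bar w$, where $c>0$ and $\gamma\in(0,1]$. Then
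$\|w_k-\bar w\|=O(e^{-\gamma\eta k/264})$.
\end{enumerate}
\end{theorem}

Thus $\lceil700\sqrt d\log(K/\varepsilon)\rceil$ iterations give accuracy
$\varepsilon<K$, and the problem data enter only through the logarithm. We now
specialize to \eqref{eq:problems}. The smoothness assumptions of \cite{DCF25} and
its step size conditions, $t<2/L$ and $\tau\sigma\|A\|^2<1$, are not needed.

\begin{theorem}[PGD, DRS, and DYS Problems]\label{thm:sum}
Let $F=f+g$ or $F=f+g+h$ have proper, LSC, convex terms and a minimizer. Let $x_0$
be interior to the domain of every term. Run the method with one block per term,
$E$ the subspace where all blocks agree, $B=0$, and $w_0=(x_0,\dots,x_0)$. Then
$d\le3n$, and the common block $x_k$ of $w_k$ satisfies
\[
F(x_k)-\min F\le Ke^{-k/(700\sqrt d)} .
\]
If $\sum_k\zeta_k^2<\infty$, then $x_k$ converges to a minimizer. If, moreover, $F$
is finite-valued and semialgebraic, it does so linearly.
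\end{theorem}

\begin{theorem}[PDHG Problem]\label{thm:pd}
Let $F(x)=f(x)+g(Ax)$ with $f,g$ proper, LSC, and convex, and let $d=n+m$.
\begin{enumerate}
\item[(a)] Suppose $F$ has a minimizer and $(x_0,Ax_0)$ is interior to
$\dom f\times\dom g$. With $\Phi(x,y)=f(x)+g(y)$, $E=\{(x,Ax)\}$, and $B=0$, the
conclusions of Theorem~\ref{thm:sum} hold for the first block $x_k$.
\item[(b)] Suppose $\mathcal L(x,y)=f(x)+\ip{Ax}{y}-g^*(y)$ has a saddle point and
$w_0$ is interior to $\dom f\times\dom g^*$. Take $\Phi(x,y)=f(x)+g^*(y)$,
$E=\Real^d$, and $B(x,y)=(A^\top y,-Ax)$. If $\sum_k\zeta_k^2<\infty$, then
$w_k=(x_k,y_k)$ converges to a saddle point. If, moreover, $g$ is finite-valued,
then $F(x_k)-\min F=O(e^{-k/(700\sqrt d)})$.
\end{enumerate}
\end{theorem}

The standard exact penalty device removes the need for a common interior point.
Let $B=0$, and suppose there is a multiplier
$\pi\in\partial\Phi(w^\star)\cap E^\perp$; for $f+g$, this means that the DRS map
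has a fixed point. Take any $w_0$ interior to $\dom\Phi$ and any
$\Lambda>|\ip{\pi}{w_0}|$. On the subspace $\{(w,\nu):w-\nu w_0\in E\}$ we have
$\Phi(w)\ge\Phi(w^\star)+\nu\ip{\pi}{w_0}$. Hence the minimizers of
$\Phi(w)+\Lambda|\nu|$ there form the set $S\times\{0\}$, and
Theorem~\ref{thm:main} applies from $(w_0,1)$.

Condition \eqref{eq:acc} measures errors relative to the spread of the Gibbs
distribution. Its cost therefore does not grow as the temperature falls.

\begin{theorem}[Finite Samples]\label{thm:mc}
Fix $\alpha\in(0,1)$ and numbers $\zeta_k\in(0,1/200]$. The HJ-Prox step can be
implemented from values of the individual terms $\phi_i$ so that, with probability
at least $1-\alpha$, condition \eqref{eq:acc} holds for all $k$. Iteration $k$ draws
$N_k=\widetilde O(d/\zeta_k^2)$ samples per term. Given that the earlier iterations
satisfied \eqref{eq:acc}, it uses $\widetilde O(d^4/\zeta_k^2)$ function
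evaluations in expectation. Here $\widetilde O$ hides only absolute constants and
powers of $\log(d(k+2)/(\alpha\zeta_k))$.
\end{theorem}

With $\zeta_k=1/200$, these bounds sum to
$\widetilde O(d^{4.5}\log(K/\varepsilon))$ evaluations for accuracy $\varepsilon$.
With $\zeta_k=1/(200(k+1))$, the iterates also converge, and the total is still
polynomial in $d$ and $\log(K/\varepsilon)$.

Finally, exact proximal operators cannot deliver the same iteration count. The
next bound is a minor adaptation of the construction of Woodworth and Srebro
\cite{WS}.

\begin{theorem}[Lower Bound for Exact Proximal Steps]\label{thm:lower}
Let $\ell\ge1$ and $n\ge3\ell$. Consider a deterministic method that runs for
$\ell-1$ rounds and then outputs $x$. In each round it chooses $(z,t)$ and
$(z',t')$ and learns the germs of $\prox_{tf}$ at $z$ and of $\prox_{t'g}$ at $z'$,
including all derivatives that exist. There are convex $1$-Lipschitz $f,g$ on
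$\Real^n$ such that $F=f+g$ has a minimizer of norm $1$ and
$F(x)-\min F\ge1/(2\ell)$.
\end{theorem}

On this class, accuracy $1/n$ needs at least $\lfloor n/3\rfloor$ rounds of exact
proximal calls. Theorem~\ref{thm:sum}, with $x_0=0$, $\rho=1$, and $M=2$, reaches it
in $O(\sqrt n\log n)$ rounds of HJ-Prox calls.

\section{Examples}
The five test problems of \cite{DCF25} are the LASSO, multitask regression, the
fused LASSO, the sparse group LASSO, and total variation restoration. Each
objective is convex, finite-valued, and semialgebraic, and attains its minimum.
With square summable $\zeta_k$, our iterates therefore converge linearly on all
five, from any starting point and for any design matrix.

For the LASSO, the quadratic loss can be placed in $B$. Take
$\Phi=\lambda\|\cdot\|_1$, $E=\Real^n$, and $B\beta=X^\top(X\beta-y)$. The moments
are then one-dimensional integrals, $J_k$ can be taken diagonal, and
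\eqref{eq:couple} reads
\[
\beta_{k+1}=\beta_k+(I+t_kJ_kX^\top X)^{-1}(\hat p_k-\beta_k).
\]
For two nonsmooth terms, write $u_k=(v_k,-v_k)$. The coupling step becomes
\[
v_{k+1}=v_k+t_k^{-1}(J_k^f+J_k^g)^{-1}(\hat p_k^g-\hat p_k^f),\qquad
x_{k+1}=\hat p_k^f+t_kJ_k^f(v_{k+1}-v_k).
\]

\section{Limitations and Future Work}
Our rate is for the corrected iteration, which needs covariance matrices, a linear
solve, and the starting data \eqref{eq:start}. Theorem~\ref{thm:mc} uses a Markov
chain sampler and makes no claim about the Gaussian importance sampler of
\cite{OHF}. Its evaluation count improves on the guarantees for HJ-Prox splitting,
but not on the nearly quadratic count of cutting-plane methods applied to the
unsplit objective \cite{LSV}. The constants are conservative, and we report no
numerical experiments. Longer steps and cheaper covariance models are natural next
questions.

\section{Conclusion}
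The covariance that accompanies an HJ-Prox call turns convergence without a rate
into linear convergence at a rate set by the dimension alone. This holds on the
problem classes of PGD, DRS, DYS, and PDHG, and at polynomial sampling cost.
Measured in rounds, the smoothed operator is provably more useful than the exact
proximal operator it was designed to approximate.

\appendix

\section{Proof of the HJ-Prox Subgradient Bound}
\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Put $s^2=t\delta$ and $W(y)=\Phi(y)/\delta-\ip{z-p}{y}/s^2$. The vector $Y$ in
\eqref{eq:gibbs} has density proportional to $e^{-V}$, where
\[
V(y)=W(y)+\frac{\|y-p\|^2}{2s^2}.
\]
We first prove a variant of an inequality of Fradelizi \cite{Fra}:
\begin{equation}\label{eq:EW}
\E W(Y)\le\inf W+d .
\end{equation}
Fix $y\in\dom\Phi$ and $\tau\in(0,1)$, and let $Y_\tau=(1-\tau)Y+\tau y$. The
differential entropy of $Y_\tau$ is that of $Y$ plus $d\log(1-\tau)$. Since the
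relative entropy of $Y_\tau$ with respect to $Y$ is nonnegative,
\[
0\le\E V(Y_\tau)-\E V(Y)-d\log(1-\tau).
\]
Because $\E Y=p$, we have
$\E\|Y_\tau-p\|^2\le\E\|Y-p\|^2+\tau^2\|y-p\|^2$. Convexity of $W$ now gives
\[
0\le\tau\bigl(W(y)-\E W(Y)\bigr)+\frac{\tau^2\|y-p\|^2}{2s^2}-d\log(1-\tau).
\]
Dividing by $\tau$ and letting $\tau\downarrow0$ proves \eqref{eq:EW}. In
particular, $\inf W$ is finite.

Next, consider the convex set
$Z=\{\E[\psi(Y)Y]:\ 0\le\psi\le2,\ \E\psi(Y)=1\}$. For $v\ne0$, let
$X=\ip{v}{Y-p}$. H\"older's inequality
$\E X^2\le(\E|X|)^{2/3}(\E X^4)^{1/3}$ and Theorem~\ref{thm:lc}(iii) give
$\E|X|\ge\|v\|_C/3$. The weight $\psi=1+\frac12(\sgn X-\E\sgn X)$ is admissible,
and
\[
\E[\psi X]=\tfrac12\E|X|\ge\tfrac16\|v\|_C .
\]
Comparing support functions shows that the closure of $Z$ contains the ellipsoid
$\{w:\|w-p\|_{C^{-1}}\le1/6\}$. As $Z$ is convex, it contains the interior of this
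ellipsoid. So $w=\E[\psi(Y)Y]$ for some admissible $\psi$, and Jensen's inequality
with \eqref{eq:EW} yields
\[
W(w)-\inf W\le\E\bigl[\psi(Y)(W(Y)-\inf W)\bigr]\le2d .
\]
Multiplying by $\delta$ proves the theorem.
\end{proof}

Since $C\preceq s^2I$ and $V\ge W$, the proof also shows that
\begin{equation}\label{eq:ground}
\|w-p\|_{C^{-1}}<1/6\quad\Longrightarrow\quad V(w)\le\min V+3d .
\end{equation}

\section{The Iterates Track HJ-Prox}
A \emph{state} $(a,u,t,\delta)$ has the potential
\[
V(y)=\frac{\Phi(y)-\ip{u}{y}}{\delta}+\frac{\|y-a\|^2}{2t\delta}.
\]
Its Gibbs distribution is \eqref{eq:gibbs} with $z=a+tu$. Given the potentials
$V_0,V_1$ of two states, put $V_\tau=(1-\tau)V_0+\tau V_1$ and $\xi=V_0-V_1$ on
$\dom\Phi$. Under the density proportional to $e^{-V_\tau}$, let $p(\tau)$ be the
mean, $C(\tau)$ the covariance, and $\kappa(\tau)$ the standard deviation of $\xi$.
The following lemma is the self-concordance argument of \cite{BE}, written for a
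nonlinear $\xi$.

\begin{lemma}[Stability of the Moments]\label{lem:stab}
For all $v\in\Real^d$ and $\tau\in[0,1]$,
\begin{equation}\label{eq:deriv}
|\ip{v}{p'(\tau)}|\le\kappa(\tau)\|v\|_{C(\tau)},\qquad
|\ip{v}{C'(\tau)v}|\le3\kappa(\tau)\|v\|_{C(\tau)}^2 .
\end{equation}
If $\kappa\le\bar\kappa$ on $[0,1]$, then
$C(\tau)\preceq e^{3\bar\kappa|\tau-\tau'|}C(\tau')$ for $\tau,\tau'\in[0,1]$, and
every $w$ satisfies
\begin{equation}\label{eq:move}
\|w-p(1)\|_{C(1)^{-1}}\le
e^{3\bar\kappa/2}\bigl(\|w-p(0)\|_{C(0)^{-1}}+\bar\kappa\bigr).
\end{equation}
\end{lemma}
\begin{proof}
For $\tau$ in an open interval containing $[0,1]$, the function $V_\tau$ is a
positive multiple of $\Phi$ plus a strongly convex quadratic. Hence we may
differentiate under the integral. With $X=\ip{v}{Y-p(\tau)}$, the two derivatives
in \eqref{eq:deriv} are $\Cov(X,\xi)$ and $\Cov(X^2,\xi)$. Cauchy--Schwarz and
Theorem~\ref{thm:lc}(iii) give \eqref{eq:deriv}. Integrating its second inequality
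compares the covariances. Integrating the first then gives
$\|p(1)-p(0)\|_{C(1)^{-1}}\le\bar\kappa e^{3\bar\kappa/2}$, and \eqref{eq:move}
follows from the triangle inequality.
\end{proof}

\begin{lemma}[Initialization]\label{lem:init}
We have $\|w_0-p_0\|_{C_0^{-1}}\le1/20$ and
$0.9s_0^2I\preceq C_0\preceq1.1s_0^2I$.
\end{lemma}
\begin{proof}
Let $\omega=s_0/\rho=1/(100\sqrt d)$. In the initial state, $(Y-w_0)/s_0$ has
density proportional to $e^{-H}$ with respect to the law of a standard Gaussian
vector $G$. Here $H$ is convex, $H(0)=0$, and $H\le1$ on the ball of radius
$1/\omega$, by \eqref{eq:start}. Convexity gives $H(x)\le\omega\|x\|$ on that ball
and $H(x)\ge-\omega\|x\|$ everywhere. Outside the ball, $e^{\omega\|x\|}-1>1$.
Therefore, for all $x$,
\[
|e^{-H(x)}-1|\le e^{\omega\|x\|}-1\le\omega\|x\|e^{\omega\|x\|}.
\]
We have $\E\|G\|^4\le3d^2$. From $4\omega\|x\|\le0.02(1+\|x\|^2/d)$ we also get
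$\E e^{4\omega\|G\|}\le e^{0.02}(1-0.04/d)^{-d/2}\le1.05$. By Cauchy--Schwarz,
$\|e^{-H(G)}-1\|_{L^2}\le0.02$.

It follows that the normalizing constant lies in $[0.98,1.02]$. For a unit vector
$v$, the mean of $\ip{v}{Y-w_0}/s_0$ is at most $0.02/0.98$ in absolute value. Its
second moment lies between $(1-0.02\sqrt3)/1.02$ and $(1+0.02\sqrt3)/0.98$. Both
claims follow.
\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
If \eqref{eq:acc} holds at all iterations before $k$, then
\begin{equation}\label{eq:track}
\|w_k-p_k\|_{C_k^{-1}}\le1/20,
\end{equation}
and, for $k\ge1$, $e^{-0.27}C_{k-1}\preceq C_k\preceq e^{0.27}C_{k-1}$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:init} covers $k=0$. Assume \eqref{eq:track} and \eqref{eq:acc} at
iteration $k$, and write $s=s_k$ and $C=C_k$. We pass to the next state through the
intermediate state $(a_k,u_{k+1},t_k,\delta_k)$, whose moments we call $\tilde p$
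and $\tilde C$.

\emph{Coupling step.} Let $\theta=(u_{k+1}-u_k)/\delta_k$, so that
$w_{k+1}=\hat p_k+\hat C_k\theta$. For $j=k$ and $j=k+1$ we have $w_j\in E$ and
$u_j+Bw_j\in E^\perp$. Monotonicity of $B$ gives $\ip{w_{k+1}-w_k}{\theta}\le0$.
Hence
\[
0.9\|\theta\|_C^2\le\ip{\hat C_k\theta}{\theta}\le\ip{w_k-\hat p_k}{\theta}
\le0.055\|\theta\|_C ,
\]
so $\|\theta\|_C\le0.062$. On the path from the current state to the intermediate
one, $\xi=\ip{\theta}{\cdot}$, $p'(\tau)=C(\tau)\theta$, and
$\kappa(\tau)=\|\theta\|_{C(\tau)}$. By \eqref{eq:deriv},
$|\kappa'|\le\frac32\kappa^2$, so $\kappa\le0.062/(1-0.093)\le0.07$.
Lemma~\ref{lem:stab} then gives
\[
\|C^{-1/2}C(\tau)C^{-1/2}-I\|\le e^{0.21\tau}-1\le0.24\tau .
\]
In the identity
\[
w_{k+1}-\tilde p=(\hat p_k-p_k)+(\hat C_k-C)\theta-\int_0^1(C(\tau)-C)\theta\,d\tau,
\]
the right side has $C^{-1}$-norm at most $0.005+(0.1+0.12)\,0.062<0.019$. Using
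also $C(\tau)\preceq s^2I$ in \eqref{eq:deriv}, we obtain
\begin{equation}\label{eq:mid}
\|w_{k+1}-\tilde p\|_{\tilde C^{-1}}\le0.019\,e^{0.105}\le\tfrac1{40},\qquad
\|\tilde p-p_k\|\le0.07s .
\end{equation}

Now consider the path from the intermediate state to state $k+1$. Its initial
potential is $V_0=U+Q$, where $U=(\Phi-\ip{u_{k+1}}{\cdot})/\delta_k$ and
$Q=\|\cdot-a_k\|^2/(2s^2)$. We show that $\kappa\le1/50$ in both cases.

\emph{Cooling.} Here $V_1=q^2U+qQ$. Comparing the coefficients of $U$ and $Q$
verifies that
\[
\xi=\frac{\eta qQ-(q^2-1)V_\tau}{1+\tau(q^2-1)} .
\]
By Theorem~\ref{thm:lc}, $\Var V_\tau\le d$ and
$\Var Q\le s^{-2}\E\|Y-a_k\|^2\le d+\|p(\tau)-a_k\|^2/s^2$. So, as long as
$\|p(\tau)-a_k\|\le3.5\sqrt d\,s$,
\[
\kappa(\tau)\le\eta\sqrt d\,\bigl(q\sqrt{13.25}+q+1\bigr)\le\tfrac1{50},
\qquad\|p'(\tau)\|\le\tfrac{s}{50}.
\]
The cooling test, \eqref{eq:acc}, and \eqref{eq:mid} give
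$\|p(0)-a_k\|\le(3\sqrt d+0.075)s$. Thus the threshold $3.5\sqrt d\,s$ is never
reached on $[0,1]$.

\emph{Heating.} Let $L(y)=\ip{a_{k+1}-a_k}{y}/s^2$. Up to additive constants,
\[
V_1=\frac{V_0-L}{q},\qquad \xi=\frac{\eta V_\tau+L}{q-\tau\eta}.
\]
Here $C(\tau)\preceq qs^2I$ and $\|a_{k+1}-a_k\|=s/100$. Hence
$\kappa(\tau)\le\eta\sqrt d+\sqrt q/100\le1/50$.

In either case, \eqref{eq:move} and \eqref{eq:mid} yield
\[
\|w_{k+1}-p_{k+1}\|_{C_{k+1}^{-1}}\le
e^{0.03}\bigl(\tfrac1{40}+\tfrac1{50}\bigr)\le\tfrac1{20}.
\]
The covariances change by a factor of at most $e^{0.21}$ on the first path and
$e^{0.06}$ on the second.
\end{proof}

\section{Convergence of Covariance-Corrected Splitting}
Define $\Psi_k(y)=\|a_k-y\|^2+ds_k^2$.

\begin{lemma}[Gap and Descent]\label{lem:desc}
Under the assumptions of Theorem~\ref{thm:main}, $w_k\in\dom\Phi$. For all
$y\in E\cap\dom\Phi$ and $w^\star\in S$,
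\begin{align}
t_k\Gamma(w_k,y)&\le3\Psi_k(y),\label{eq:gap}\\
\|w_k-w^\star\|&\le3\Psi_k(w^\star)^{1/2},\label{eq:near}\\
\Psi_{k+1}(w^\star)&\le(1+\eta\zeta_k^2)\Psi_k(w^\star)-\tfrac12\eta ds_k^2 .
\label{eq:desc}
\end{align}
\end{lemma}
\begin{proof}
Drop the index $k$ and put $r=\|a-p\|$. By \eqref{eq:track},
Theorem~\ref{thm:sub} applies with $z=a+tu$, and $\|w-p\|\le s/20$. Since
$u+Bw\in E^\perp$,
\begin{equation}\label{eq:key}
t\Gamma(w,y)\le\ip{a-p}{w-y}+2ds^2
\le\ip{a-p}{a-y}-r^2+\frac{rs}{20}+2ds^2 .
\end{equation}
Maximizing over $r$ bounds the right side by
$\frac14(\|a-y\|+s/20)^2+2ds^2$, which proves \eqref{eq:gap}.

Now take $y=w^\star$ and put $D=\|a-w^\star\|$. The left side of \eqref{eq:key} is
nonnegative, so
\begin{equation}\label{eq:angle}
\ip{a-p}{a-w^\star}\ge r(r-s/20)-2ds^2 .
\end{equation}
Thus $r\le D+s/20+\sqrt{2d}\,s$. Consequently,
$\|w-w^\star\|\le s/20+r+D\le2D+2\sqrt d\,s$, which proves \eqref{eq:near}.

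A cooling step fixes $a$ and replaces $s^2$ by $s^2/q\le(1-\eta/2)s^2$, so
\eqref{eq:desc} holds. In a heating step, $\hat r>3\sqrt d\,s$ and
$\|\hat p-p\|\le\zeta s\le s/200$. Hence $r-s/20\ge0.98\hat r$ and
$2ds^2\le\frac29\hat r^2$, and \eqref{eq:angle} gives
$\ip{a-\hat p}{a-w^\star}\ge\frac23\hat r^2-\zeta sD$. Therefore
\begin{align*}
\|a_{k+1}-w^\star\|^2
&\le D^2-\frac{s}{50\hat r}\Bigl(\frac23\hat r^2-\zeta sD\Bigr)+10^{-4}s^2\\
&\le D^2-12\eta ds^2+2\eta\zeta sD+\eta ds^2\\
&\le(1+\eta\zeta^2)D^2-10\eta ds^2 .
\end{align*}
Adding $ds_{k+1}^2=(1+\eta)ds^2$ proves \eqref{eq:desc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Cooling and heating both multiply $t_ks_k$ by $\sqrt q$. Since
$\sqrt d\,t_0s_0=\rho^3/(10^6dM)$ and $\sqrt d\,s_k\le\Psi_k(w^\star)^{1/2}$,
\begin{equation}\label{eq:t}
\frac1{t_k}\le\frac{10^6dM}{\rho^3}\,\Psi_k(w^\star)^{1/2}\,q^{-k/2}.
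\end{equation}
By \eqref{eq:desc} and $\zeta_k\le1/200$, we have
$\Psi_k(w^\star)\le(\rho+\|w_0-w^\star\|)^2e^{\eta k/40000}$. Combining this with
\eqref{eq:gap}, \eqref{eq:t}, and $\log q\ge0.99\eta$ gives
\[
\Gamma(w_k,w^\star)\le K\exp\Bigl(\frac{3\eta k}{80000}-0.495\,\eta k\Bigr)
\le Ke^{-k/(700\sqrt d)} .
\]

(b) Let $P=\prod_k(1+\eta\zeta_k^2)<\infty$. By \eqref{eq:desc},
\begin{equation}\label{eq:fejer}
\Psi_l(w^\star)\le P\,\Psi_k(w^\star)\qquad\text{for all }l\ge k,\ w^\star\in S,
\end{equation}
and $\sum_ks_k^2<\infty$. In particular, $(a_k)$ is bounded, $s_k\to0$, and
$1/t_k=O(q^{-k/2})$ by \eqref{eq:t}. Heating increases $s_k$, so there are
infinitely many cooling steps. At each of them,
\begin{equation}\label{eq:cool}
\|w_k-a_k\|\le\bigl(\tfrac1{20}+\tfrac1{200}+3\sqrt d\bigr)s_k\le4\sqrt d\,s_k .
\end{equation}
Along some subsequence of cooling steps, $a_k$ and $w_k$ therefore have a common
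limit $\bar w\in E$. Lower semicontinuity and \eqref{eq:gap} give
$\Gamma(\bar w,y)\le0$ for all $y\in E\cap\dom\Phi$, so $\bar w\in S$. Now
$\Psi_k(\bar w)\to0$ along the subsequence, and by \eqref{eq:fejer} along the whole
sequence. By \eqref{eq:near}, $w_k\to\bar w$.

(c) Let $j_k$ count the cooling steps before iteration $k$. Then $t_k=t_0q^{j_k}$
and $s_k^2=s_0^2q^{k-2j_k}$. Since $s_k$ is bounded, $j_k\ge k/2-O(1)$. By
\eqref{eq:gap} and the error bound, $e_k=\dist(w_k,S)=O(q^{-\gamma j_k})$.

The quantity $\psi_k=\min_S\Psi_k$ also satisfies \eqref{eq:desc}. At a heating
step we use only $\psi_{k+1}\le(1+\eta\zeta_k^2)\psi_k$. At a cooling step,
\eqref{eq:cool} gives $\psi_k\le33ds_k^2+2e_k^2$, and so
\[
\psi_{k+1}\le\Bigl(1+\eta\zeta_k^2-\frac{\eta}{66}\Bigr)\psi_k+\frac{\eta}{33}e_k^2 .
\]
Put $\lambda=e^{-\gamma\eta/66}$. We have $1-\eta/66\le\lambda$,
$q^{-2\gamma}<\lambda$, and $\sum_k\zeta_k^2<\infty$. Unrolling the recursion thus
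gives $\psi_k=O(\lambda^{j_k})=O(\lambda^{k/2})$. Finally, apply \eqref{eq:near}
and \eqref{eq:fejer} at a point of $S$ attaining $\psi_k$, and let $l\to\infty$.
This gives $\|w_k-\bar w\|\le(3+\sqrt P)\sqrt{\psi_k}=O(\lambda^{k/4})$.
\end{proof}

\section{Convergence for the PGD, DRS, DYS, and PDHG Problems}
\begin{proof}[Proof of Theorems~\ref{thm:sum} and \ref{thm:pd}(a)]
In each case, $x\mapsto w$ is a linear isomorphism from $\Real^n$ onto $E$ with
$\Phi(w)=F(x)$. Hence $\Gamma(w,w^\star)=F(x)-\min F$, and parts (a) and (b) of
Theorem~\ref{thm:main} apply. If $F$ is finite-valued and semialgebraic, then
$\Gamma(\cdot,\bar w)$ and $\dist(\cdot,S)$ are continuous semialgebraic functions
on $E$ with the same zeros. The \L ojasiewicz inequality \cite[Cor.~2.6.7]{BCR}
bounds a positive integer power of the second by a multiple of the first on any
closed ball. This is the hypothesis of part (c).
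\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pd}(b)]
Expanding the gap gives
$\Gamma((x,y),(x',y'))=\mathcal L(x,y')-\mathcal L(x',y)$. Thus $S$ is the set of
saddle points, and $w_k\to(\bar x,\bar y)\in S$ by Theorem~\ref{thm:main}(b). In
particular, $\bar x$ minimizes $F$. If $g$ is finite-valued, choose
$v_k\in\partial g(Ax_k)$; these vectors are bounded because $(x_k)$ is. Then
$\mathcal L(x_k,v_k)=F(x_k)$ and $\mathcal L(\bar x,y_k)\le F(\bar x)$. By
\eqref{eq:gap} and \eqref{eq:t},
\[
F(x_k)-F(\bar x)\le\frac{3\Psi_k((\bar x,v_k))}{t_k}=O(q^{-k/2}). \qedhere
\]
\end{proof}

\section{Proof of the Finite-Sample Bound}
We use three published results on log-concave random vectors $X\in\Real^d$.
\begin{enumerate}
\item[(S1)] If $\E\|X\|^2=d$, then $\Pr(\|X\|>r\sqrt d)\le e^{1-r}$ for $r>1$
\cite[Lemma~5.17]{LoV}.
\item[(S2)] There is an absolute constant $c_0$ with the following property. If
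$X_1,\dots,X_N$ are independent copies of an isotropic $X$ and
$N\ge c_0d\log^5(e/\beta)$, then $\|\frac1N\sum_jX_jX_j^\top-I\|\le1/20$ with
probability at least $1-\beta$ \cite[Thm.~4.1]{ALPT}.
\item[(S3)] Let $X$ have density proportional to $e^{-V}$. Suppose that
$V\le\min V+10d$ on the unit ball and that $\E\|X\|^2=O(d)$. Then a sample within
total variation distance $\beta$ of $X$ can be drawn with
$d^3\operatorname{polylog}(2d/\beta)$ evaluations of $V$ in expectation
\cite[Thm.~1.6 and Problem~2.1]{KoV}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:mc}]
Let $\beta_k=\alpha/(6(k+1)^2)$. Condition on a history in which \eqref{eq:acc} held
before iteration $k$.

First suppose that we have $N_k$ exact independent samples $Y_j$ from the current
Gibbs distribution. Let $\hat p_k$ be their mean, and let $\hat C_k$ be the
block-diagonal part of their empirical covariance. The vectors
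$X_j=C_k^{-1/2}(Y_j-p_k)$ are isotropic and log-concave, and so is
$N_k^{-1/2}\sum_jX_j$. Take
\[
N_k=\bigl\lceil(c_0+\zeta_k^{-2})\,d\log^5(e/\beta_k)\bigr\rceil .
\]
By (S1) and (S2), with probability at least $1-2\beta_k$, the mean of the $X_j$ has
norm at most $\zeta_k$ and their empirical covariance has spectrum in
$[0.95-\zeta_k^2,\,1.05]$. Since $C_k$ is block diagonal, passing to diagonal blocks
preserves the resulting comparison with $C_k$. So \eqref{eq:acc} holds.

It remains to generate the samples, which we do independently for each block. Put
$H=\hat C_{k-1}$ if $k\ge1$, and $H=s_0^2I$ if $k=0$. Lemmas~\ref{lem:init} and
\ref{lem:track} give $\frac12C_k\preceq H\preceq2C_k$. In block $i$, of dimension
$d_i$, use the known coordinates
\[
x=20\,(H^i)^{-1/2}(y^i-w_k^i).
\]
By \eqref{eq:track}, $\|x\|\le1$ implies
$\|y^i-p_k^i\|_{(C_k^i)^{-1}}\le(1+\sqrt2)/20<1/6$. So \eqref{eq:ground}, applied to
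$\phi_i$, gives the first hypothesis of (S3). The second holds because
$\E\|x\|^2\le800(d_i+1/400)$.

Apply (S3) with tolerance $\beta_k/(dN_k)$ to each sample in each block. The
outputs can be coupled to agree with exact samples except with probability
$\beta_k$. Their expected cost is
$\widetilde O(N_k\sum_id_i^3)=\widetilde O(d^4/\zeta_k^2)$. The probability that
\eqref{eq:acc} ever fails is at most $\sum_k3\beta_k<\alpha$.
\end{proof}

\section{Proof of the Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $b=\ell^{-1/2}$. For orthonormal vectors $v_1,\dots,v_\ell$ chosen below, put
$c_0(x)=b$, $c_i(x)=\ip{v_i}{x}$, and
\[
\varphi_i=b\max\Bigl\{0,\ c_{i-1}-c_i-\frac b{2\ell}\Bigr\}\quad(1\le i\le\ell),
\qquad f=\sum_{i\text{ odd}}\varphi_i,\qquad g=\sum_{i\text{ even}}\varphi_i .
\]
The terms of $f$ involve disjoint sets of coordinates, as do those of $g$. Every
subgradient therefore has at most $\ell$ nonzero coordinates, each at most $b$ in
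absolute value, so $f$ and $g$ are $1$-Lipschitz. Their sum attains its minimum $0$
at the unit vector $b\sum_iv_i$.

If $z$ is orthogonal to $v_j,\dots,v_\ell$, then every $\varphi_i$ with $i>j$
vanishes near $z$, and its proximal operator is the identity there. By
separability, the germs of $\prox_{tf}$ and $\prox_{tg}$ at $z$ are determined by
$v_1,\dots,v_j$. After seeing the queries of round $j$, choose $v_j$ orthogonal to
$v_1,\dots,v_{j-1}$ and to all query points so far, and answer accordingly. At the
end, choose $v_\ell$ orthogonal to the earlier vectors, all query points, and the
output $x$. These choices are possible because $n\ge3\ell$, and all answers agree
with the final $f$ and $g$. Summing the terms gives
\[
F(x)\ge b\Bigl(b-c_\ell(x)-\frac b2\Bigr)=\frac1{2\ell}. \qedhere
\]
\end{proof}

\end{document}
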